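# Alternating Learning Rates Across Layers: Exactly Optimal Schedules in Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a per-step learning-rate budget should be divided between two trained layers when the division may change at every step. For the orthogonally initialized two-layer and three-layer linear networks of Pang et al. (2026), the schedule that minimizes the true test loss on the initial plateau gives the whole budget to the two layers in strict alternation. This is exact apart from a small correction in the last step. For budgets of order one, it holds until a constant number of steps before the plateau ends, and it extends to arbitrary data and analytic activations at small initialization. We also find the minimal training time up to an additive constant. After the plateau the answer changes. With small steps, the best two-layer schedule trains one layer and then the other, and reaches loss $\exp(-(0.2036\ldots+o(1))\tau^2)$ in additional time $\tau$. Constant learning rates cannot go below $\exp(-(2+o(1))\tau)$.

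## 1 Introduction

The gradient of one layer of a network is scaled by the weights of the others. A learning rate spent on one layer therefore lowers the loss now and also changes how fast the other layers can learn later. This makes the choice of layer-wise learning rates a planning problem, even in linear networks.

Pang et al. (2026) study the problem under a fixed budget $\eta_1+\eta_2$, with the same pair of rates at each step. Working with an approximate gradient, they find that equal rates are suboptimal after one step and locally optimal after two. They suggest starting with asymmetric rates and balancing them later. That suggestion concerns rates that change over time, which their theorems do not cover. We ask which schedule is best among *all* schedules that respect the budget.

In this paper, we answer the question for exact gradient descent (GD). Our contributions are the following.

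- We solve the scheduling problem for the approximate dynamics, at every horizon and budget. The only maximizers of the learned signal are the two alternating schedules, and the maximum is a Fibonacci polynomial.
- We show that the global minimizers of the true test loss alternate as well, over horizons that grow with the width. The same holds for general data and analytic activations.
- We determine the minimal number of steps to reach a fixed loss up to $O(1)$. Every slowly varying schedule, including a monotone passage from asymmetry to balance, loses a constant factor.
- We find the optimal late-stage convergence rate with its sharp constant. It is superexponential, and attaining it requires training the layers one after the other.

## 2 Related Work

### 2.1 Optimal Learning-Rate Schedules

Variational methods for learning-rate schedules go back at least to Saad and Rattray (1997). Bordelon and Mori (2026), Li et al. (2026) and Njaradi et al. (2026) derive optimal schedules for a single global rate, trading progress against noise or effort. Altschuler and Parrilo (2023) accelerate convex GD with nonmonotone step sizes. We optimize the division of the rate between layers of a nonconvex model. The closest work is Pang et al. (2026), from which we take the models, the budget and the signal-only approximation.

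### 2.2 Balance and Imbalance

Saxe et al. (2014) solve linear networks by decoupling them into modes. Du et al. (2018) show that gradient flow conserves the imbalance between layers, and Arora et al. (2019) prove convergence once the loss is below that of every rank-deficient map. Our proofs use all three ideas. Tarmoun et al. (2021) and Min et al. (2021) show that an imbalanced *initialization* improves the exponential convergence rate. In our setting the schedule must create the imbalance out of its own budget.

### 2.3 Alternating Updates

Alternating and simultaneous updates have long been compared for linear systems (Young, 1954). Ward and Kolda (2023) prove fast convergence of alternating GD for matrix factorization. These works analyze a given scheme and do not show optimality among schedules.

Alternating products of the two elementary $2\times2$ matrices are classically known to grow fastest. See Panti and Sclosa (2021) for joint spectral radii, and Paulin (2017) for the Fibonacci maxima of Stern's sequence and of continuants. The growth rate $\lambda$ below is thus not new. We need an exact finite-horizon bound with a stability estimate, for an objective that is quadratic in the product and allows fractional steps.

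## 3 Preliminaries and Setup

**Notation.** $\|\cdot\|$ is the operator norm, $h$ is the width, and $\varepsilon=h^{-1/2}$. Constants $c,C>0$ may change between lines and never depend on $h$.

**Two-layer and three-layer NNs.** The two students are
$$f(x)=h^{-1}x^\top W_1W_2,\qquad f^*(x)=h^{-1/2}x^\top W_1W_2\mathbf a,$$
with teachers $x^\top M$ and $x^\top\beta^*$. The matrices $W_1^0,W_2^0,\sqrt hM$ are Haar orthogonal of size $h$, and $\mathbf a,\beta^*$ are uniform unit vectors. All are independent. The readout $\mathbf a$ is not trained.

**Dataset.** There are $h$ noiseless samples with $X^\top X=hI$. The training loss is the total squared error divided by $2h$. The test loss is the expected squared error on a standard Gaussian input.

**Training procedure.** Step $t$ is a simultaneous GD step with rates $(\eta_1^t,\eta_2^t)$. To treat both models together, put $V_1=\sqrt\varepsilon W_1$ and use the following dictionary.

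| Model | $V_2$ | $Q$ | $k$ | $\alpha_0$ |
|---|---|---|---|---|
| two-layer | $\sqrt\varepsilon W_2$ | $\sqrt hM$ | $h$ | $3/2$ |
| three-layer | $\sqrt\varepsilon W_2\mathbf a$ | $\beta^*$ | $1$ | $1/2$ |

With $(u_t,v_t)=h^{-\alpha_0}(\eta_1^t,\eta_2^t)$ and $R=Q-V_1V_2$, the exact update and the test loss are
$$V_1\leftarrow V_1+u_tRV_2^\top,\qquad V_2\leftarrow V_2+v_tV_1^\top R,\qquad L_T=\tfrac1k\,\mathbb E\|R_T\|_F^2. \tag{1}$$

**Definition 3.1.** A *schedule* with budget $S>0$ is a deterministic sequence $\pi=(u_t,v_t)_{t=1}^T$ with $u_t,v_t\ge0$ and $u_t+v_t\le S$. The two *alternating* schedules use $(S,0)$ and $(0,S)$ in turn.

A schedule is *alternating up to $q$* if it agrees with one of these two for $t<T$, and at step $T$ spends the full budget with at most a fraction $q$ on the layer that is out of turn.

The budget $2h^\alpha$ of Pang et al. corresponds to $S=2h^{\alpha-\alpha_0}$. We write
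$$\lambda=\tfrac S2+\sqrt{1+\tfrac{S^2}4},\qquad F_0=0,\quad F_1=1,\quad F_{n+1}=SF_n+F_{n-1}.$$

## 4 Overview of Main Results: Alternating Layer-wise Learning Rates

**On the plateau.** While $V_1V_2$ is small, each layer grows in proportion to the other. Equal rates multiply the weights by $1+S/2$ per step. Alternation multiplies them by $\lambda>1+S/2$. Growth rates alone do not identify the optimum: for small $S$, exponentially many schedules tie with alternation through order $S^3$. An exact trace inequality separates them.

**After the plateau.** Near a minimum, a step on one layer contracts the residual at a rate proportional to the squared size of the other. Freezing one layer while it is small forces the other to become large. Training the frozen layer afterwards is then very fast.

**Key takeaway.** In both stages it pays to train one layer at a time. Plateau-optimal schedules switch at every step, while in the late stage one switch suffices.

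## 5 Main Results

### 5.1 Optimal Schedules for the Signal-Only Dynamics

Replacing $R$ by $Q$ in (1) gives the signal-only weights $\widetilde V_1,\widetilde V_2$. Step $t$ multiplies the pair $(Q^\top\widetilde V_1,\widetilde V_2^\top)$ by
$$A_t=\begin{pmatrix}1&u_t\\v_t&1\end{pmatrix}.$$
Let $P_T=A_T\cdots A_1$. The two blocks start uncorrelated, each with Gram matrix $\varepsilon I_k$. Therefore
$$\tfrac1k\,\mathbb E\operatorname{tr}(Q^\top\widetilde V_1\widetilde V_2)=\varepsilon Z_T,\qquad Z_T(\pi):=(P_TP_T^\top)_{12}. \tag{2}$$

To measure how far $\pi$ is from an alternating schedule $\pi^*$, let $p_t^+,p_t^-,p_t^0$ be the fractions of $S$ that $\pi$ gives to the layer in turn, gives to the other layer, and leaves unspent. Choose $\pi^*$ so that $p_T^+\ge p_T^-$, and set
$$\zeta=p_T^0+\sum_{t<T}(1-p_t^+),\qquad q=p_T^-.$$

**Proposition 5.1.** For all $S>0$ and $T\ge2$, we have $Z_T(\pi^*)=F_{2T}$, and every schedule satisfies
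$$F_{2T}-Z_T(\pi)\ \ge\ \tfrac1{42}\,S^5\lambda^{2T-6}\min\{1,\ \zeta+q^2\}.$$

The proof is in Appendix B. The two alternating schedules are thus the only maximizers, and they are the same for every $S$.

### 5.2 Optimal Schedules for the Test Loss

**Theorem 5.2.** Consider either network and a horizon $T\ge2$.

(a) Fix $S>0$ and put $\gamma=\varepsilon\lambda^{2T}$. There are $c,C$ depending only on $S$ such that, if $\gamma\le c$, every global minimizer of $L_T$ is alternating up to $C\gamma$. The minimum is $1-2\varepsilon F_{2T}+O(\gamma^2)$.

(b) Fix $T$ and let $S=2h^{\alpha-\alpha_0}$ with $\alpha_0-\frac12<\alpha<\alpha_0$. For large $h$, every global minimizer of $L_T$ is alternating up to $o(1)$.

The proof is in Appendix C.

**Range of the result.** Part (a) covers all $T\le \log h/(4\log\lambda)-O(1)$. At the end of this range the loss has fallen by an amount bounded away from zero, and the first $T-1$ steps still alternate exactly. For the two-layer network, (a) and (b) together cover $1<\alpha\le3/2$. This is the whole range in which Pang et al. find balance locally optimal among constant rates.

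Since the optimizer does not depend on $S$, it serves all singular values of a general target at once.

**Corollary 5.3.** In fixed dimensions, let $\ell$ be analytic near the origin with
$$\ell(V_1,V_2)=\ell(0)-\langle Q,V_1V_2\rangle+O(\|V_1\|^3+\|V_2\|^3),$$
where $Q$ is any matrix of norm one. Run GD with rates $(u_t,v_t)$ from $\sqrt\varepsilon(W_1,W_2)$. Here $\varepsilon$ is a free parameter, and the $W_i$ are bounded random matrices with
$$\mathbb EW_1W_1^\top=I,\qquad \mathbb EW_2^\top W_2=I,\qquad \mathbb EW_1W_2=0.$$
Fix $S$. There are $c,C$ independent of $\varepsilon$ and $T$ such that, if $T\ge2$ and $\gamma\le c$, every schedule minimizing $\mathbb E\,\ell$ after $T$ steps is alternating up to $C\sqrt\gamma$.

After rescaling the loss, this covers networks $\phi(x^\top V_1)V_2$ with tanh or GELU activation and square or cross-entropy loss, on any finite dataset for which the quadratic term is nonzero.

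### 5.3 Minimal Training Time

**Theorem 5.4.** Fix $S>0$ and $\delta\in(0,1)$. For either network, the least $T$ for which some schedule has $L_T\le\delta$ is
$$\frac{\log h}{4\log\lambda}+O(1).$$
A schedule whose total variation $\sum_t(|u_{t+1}-u_t|+|v_{t+1}-v_t|)$ is $o(\log h)$ needs at least
$$(1-o(1))\frac{\log h}{4\log(1+S/2)}$$
steps.

The proof is in Appendix D. The second bound applies to constant rates and to any monotone passage from asymmetric to equal rates. For the two-layer budget $2h^{3/2}$, such schedules need asymptotically at least $\log(1+\sqrt2)/\log2\approx1.27$ times the minimal number of steps.

### 5.4 Optimal Schedules after the Plateau

Define
$$\kappa=\max_{x>0}\frac{(1-e^{-x})^2}{x}=0.4072\ldots$$

**Theorem 5.5.** Consider the two-layer network with $S=2h^{\alpha-3/2}$ and $0<\alpha<3/2$. Let $T_0=\lfloor\log h/(2S)\rfloor$ and $T=T_0+\tau/S$, where $\tau\to\infty$ and $\tau=h^{o(1)}$ as $h\to\infty$.

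(a) $\min_\pi L_T=\exp(-(\kappa/2+o(1))\tau^2)$.

(b) Any schedule attaining this rate has the following form, up to a total learning rate of $o(\tau)$. One layer receives the full budget during the first half of $(T_0,T]$, and the other receives it during the second half.

(c) Every constant schedule has $L_T\ge\exp(-(2+o(1))\tau)$.

The proof is in Appendix E. Beyond the plateau, a small loss $\delta$ in this range costs about $S^{-1}\sqrt{(2/\kappa)\log(1/\delta)}$ steps. Constant rates need at least about $(2S)^{-1}\log(1/\delta)$.

## 6 Discussion

**The two-step case.** A constant split of the full budget gives $Z_2=2S(1+uv)\le2S+S^3/2$. Training only the first layer and then using $(u,S-u)$ gives
$$Z_2=2S+S(S^2-u^2),$$
which is largest at $u=0$. Measured against training a single layer, alternation gains twice as much as balance.

Pang et al. report a finite-width experiment in which a balanced second step is best after a first-layer-only step. Our formula predicts otherwise on the plateau of a wide network. We have not rerun that experiment and cannot account for the difference.

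**Scheduler design.** The benefit of equal constant rates comes from the interaction between layers, and taking turns strengthens that interaction. Equal weight norms are not needed for fast late training either. The schedule attaining Theorem 5.5 ends with $\|W_1\|_F/\|W_2\|_F$ of order $\tau$.

## 7 Conclusion

When layer-wise learning rates may vary under a fixed budget, the best schedule on the plateau is strict alternation. With small steps, the best late-stage schedule switches layers once and converges superexponentially. Finding the optimal schedule for three or more trained layers remains open.

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging I. arXiv:2309.07879, 2023.
- S. Arora, N. Cohen, N. Golowich and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.
- B. Bordelon and F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.
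- M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu. Optimal learning rate schedules under functional scaling laws. arXiv:2602.06797, 2026.
- H. Min, S. Tarmoun, R. Vidal and E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.
- V. Njaradi, R. Carrasco-Davis, P. Latham and A. Saxe. Optimal learning rate schedule for balancing effort and performance. arXiv:2601.07830, 2026.
- T. Pang, V. Kothapalli, S. Deng, H. Wang, D. Zhou and Y. Yang. Balancing learning rates across layers: Exact two-step dynamics and optimal scaling in linear neural networks. arXiv:2606.00340, 2026.
- G. Panti and D. Sclosa. The finiteness conjecture holds in $(\mathrm{SL}_2\mathbb Z_{\ge0})^2$. Nonlinearity, 2021.
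- R. Paulin. Largest values of the Stern sequence, alternating binary expansions and continuants. J. Integer Sequences 20, 2017.
- D. Saad and M. Rattray. Globally optimal parameters for on-line learning in multilayer neural networks. Phys. Rev. Lett. 79, 1997.
- A. Saxe, J. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- S. Tarmoun, G. França, B. Haeffele and R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. ICML, 2021.
- R. Ward and T. Kolda. Convergence of alternating gradient descent for matrix factorization. NeurIPS, 2023.
- D. Young. Iterative methods for solving partial difference equations of elliptic type. Trans. Amer. Math. Soc. 76, 1954.

# Appendix

## A Limitations

We treat two trained layers, full-batch GD, and a budget on the sum of the rates. Exact minimizers are identified only in the ranges of Theorem 5.2 and Corollary 5.3. Theorems 5.4 and 5.5 are asymptotic in the width. We report no experiments.

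## B Proof of Proposition 5.1

Let
$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad K=\begin{pmatrix}S&1\\1&0\end{pmatrix}.$$
The steps $(S,0)$ and $(0,S)$ have matrices $KJ$ and $JK$, which we call *letters*. Every $A_t$ is a convex combination of $I$, $KJ$ and $JK$. Since $K$ is symmetric with eigenvalues $\lambda$ and $-1/\lambda$,
$$\|A_t\|\le\lambda. \tag{3}$$
From $K^2=SK+I$ we get $K^n=F_nK+F_{n-1}I$, so $\operatorname{tr}(K^nJ)=2F_n$. Also $\lambda>S$ and $\lambda^2=S\lambda+1$, so induction gives $F_m\ge S\lambda^{m-2}$ for $m\ge1$.

**Lemma B.1.** Let $d\ge3$ be odd, let $m_1,\dots,m_d\ge1$, and put $n=\sum_i m_i$. Then
$$\Delta:=2F_n-\operatorname{tr}(K^{m_1}J\cdots K^{m_d}J)\ \ge\ 2S^5\lambda^{n-6}.$$

*Proof.* In each $m_i$ separately, $\Delta$ obeys the same recursion as $F$. Setting one $m_i=0$ cancels two factors $J$ cyclically and leaves a word of the same form with $d-2$ blocks.

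If $d=3$, then $\Delta$ vanishes whenever some $m_i=0$. Moreover $\Delta(1,1,1)=2F_3-2=2S^2$. Hence
$$\Delta=2S^2F_{m_1}F_{m_2}F_{m_3}\ge2S^5\lambda^{n-6}.$$

For $d\ge5$ we induct on $n$. If some $m_i\ge2$, the recursion gives $\Delta=S\Delta'+\Delta''$. The two words on the right have lengths $n-1$ and $n-2$ and at least three blocks, so the bound follows from $\lambda^2=S\lambda+1$.

Otherwise the word is $(KJ)^n$ with $n$ odd, and its trace is $2$. Since $F_{n-2}\ge1$,
$$\Delta\ge2(F_n-F_{n-2})=2SF_{n-1}\ge2S^2\lambda^{n-3}\ge2S^5\lambda^{n-6}.\qquad\square$$

**Lemma B.2.** Let $n\ge2$ be even and $M_i\in\{I,KJ,JK\}$. Then $2F_n-\operatorname{tr}(JM_1\cdots M_n)\ge0$, with equality for alternating letters. Call the word *bad* if it contains $I$, or if $M_i=M_{i+1}$ for at least two indices $i$. For bad words the difference is at least $S^5\lambda^{n-6}$.

*Proof.* Suppose that no $M_i$ is $I$. The product has $n$ factors $K$ and $n+1$ factors $J$. After cancelling $J^2$ cyclically, an odd number $d$ of factors $J$ remain. One remains between the $i$th and $(i+1)$th $K$ exactly when $M_i=M_{i+1}$. A word that is not bad therefore has $d=1$ and trace $2F_n$. A bad word has $d\ge3$, and Lemma B.1 applies.

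Suppose that some $M_i$ is $I$. Replace all other identity factors by letters. This cannot decrease the trace, because all entries are nonnegative. The full product now has determinant $-1$ and norm at most $\lambda^{n-1}$. Its trace is therefore at most
$$\lambda^{n-1}-\lambda^{1-n}=\operatorname{tr}K^{n-1}=2F_n-SF_{n-1},$$
and $SF_{n-1}\ge S^5\lambda^{n-6}$. $\square$

**Proof of Proposition 5.1.** We have
$$2Z_T=\operatorname{tr}(JA_T\cdots A_1A_1^\top\cdots A_T^\top).$$
Transposition swaps the two letters. An alternating schedule thus gives an alternating word, and $Z_T(\pi^*)=F_{2T}$.

For general $\pi$, replace all $2T$ factors *independently* by random elements of $\{I,KJ,JK\}$ with the same means. This preserves the expected trace. Encode the outcome as a string $\sigma_T\cdots\sigma_1\sigma_1'\cdots\sigma_T'$, with $+$ for the letter used by $\pi^*$ at that position, $-$ for the other letter, and $0$ for $I$. Both $\sigma_t$ and $\sigma_t'$ have law $(p_t^+,p_t^-,p_t^0)$.

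The word is bad exactly when the string contains a $0$ or has at least two sign changes. Let $p$ be the probability of this. By Lemma B.2, it suffices to prove $21p\ge\min\{1,\zeta+q^2\}$.

Clearly $p\ge p_T^0$. We may therefore assume $p_T^0<1/3$, which gives $p_T^+\ge1/3$. If $\sigma_T=\sigma_T'=+$, then any $\sigma_t\ne+$ makes the word bad. Hence
$$p\ge\tfrac19\Big(1-\prod_{t<T}p_t^+\Big)\ge\tfrac1{18}\min\Big\{1,\sum_{t<T}(1-p_t^+)\Big\}.$$
If $p_1^+<1/2$, the first inequality already gives $p\ge1/18$. Otherwise the event $\sigma_T=\sigma_T'=-$, $\sigma_1=+$ gives $p\ge q^2/2$. Combining the three bounds yields $\min\{1,\zeta+q^2\}\le(1+18+2)p$. $\square$

## C From the Signal-Only Dynamics to the Test Loss

### C.1 Norm Analysis

Stack the weights as $\Theta=\binom{V_1}{V_2^\top}$, and define $\widetilde\Theta$ likewise.

**Lemma C.1.** Allow complex rates with $|u_t|+|v_t|\le3S$, and any $\Theta_0=\widetilde\Theta_0$. Suppose that $B\ge1$, $\mu\ge1+S/2$, and
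$$\|A_t\cdots A_{s+1}\|\le B\mu^{t-s}\qquad(0\le s<t\le T).$$
Put $\theta_t=\mu^t\|\Theta_0\|$. If $24B^3\theta_T^2\le1$, then for $t\le T$,
$$\|\Theta_t\|\le2B\theta_t,\qquad\|\Theta_t-\widetilde\Theta_t\|\le24B^4\theta_t^3.$$

*Proof.* In a fixed orthonormal basis, the linear part of step $t$ is a direct sum of copies of $A_t$ and an identity. The remaining part has norm at most $3S\|\Theta\|^3$. If the first bound holds before time $t$, variation of constants gives
$$\|\Theta_t-\widetilde\Theta_t\|\le\sum_{s<t}B\mu^{t-s-1}\cdot3S(2B\theta_s)^3\le\frac{24B^4S\theta_t^3}{\mu^2-1}\le24B^4\theta_t^3\le B\theta_t.$$
Since $\|\widetilde\Theta_t\|\le B\theta_t$, the induction continues. $\square$

### C.2 Proof of Theorem 5.2(a)

Write $L_T=1-2\varepsilon Z_T+\mathcal E$. All terms are polynomials in the rates. We have $\|\Theta_0\|^2\le2\varepsilon$ and
$$L_T=1-\tfrac2k\mathbb E\operatorname{tr}(Q^\top V_1V_2)+\tfrac1k\mathbb E\operatorname{tr}\big((V_1V_2)^\top V_1V_2\big).$$
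So (2), (3) and Lemma C.1 with $\mu=\lambda$ give, for $\gamma\le c$,
$$|\varepsilon Z_T|\le C\gamma,\qquad|\mathcal E|\le C\gamma^2. \tag{4}$$
These bounds persist when any two coordinates of a schedule are shifted by complex numbers of modulus at most $S$, since we can take $B=(1+3S)^2$. By Cauchy's estimates, every first and second partial derivative of $\varepsilon Z_T$ and $\mathcal E$ obeys the corresponding bound in (4). The constants do not depend on $T$.

Let $\pi$ be a minimizer. From $L_T(\pi)\le L_T(\pi^*)$, Proposition 5.1 and (4), we get $\min\{1,\zeta+q^2\}\le C\gamma$. Hence $\zeta+q^2\le C\gamma<1$ when $c$ is small.

Write $\pi=\pi^*+x+y$, where $y$ moves the amount $Sq$ to the out-of-turn layer at the last step. Then $\|y\|_1=2Sq$ and $\|x\|_1\le2S\zeta$. Both $\pi^*+x$ and $\pi^*+y$ are schedules, with parameters $(\zeta,0)$ and $(0,q)$. Proposition 5.1 and the second-derivative bound give
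$$\varepsilon[Z_T(\pi^*+y)-Z_T(\pi)]\ge\varepsilon[Z_T(\pi^*)-Z_T(\pi^*+x)]-C\gamma\zeta q\ge\gamma\zeta(c_1-Cq),$$
where $c_1=S^5\lambda^{-6}/42$. The first-derivative bound on $\mathcal E$ now yields
$$0\ge L_T(\pi)-L_T(\pi^*+y)\ge\gamma\zeta(2c_1-Cq-C\gamma).$$
For small $\gamma$ the last factor is positive, so $\zeta=0$. Finally,
$$0\ge L_T(\pi^*+y)-L_T(\pi^*)\ge2c_1\gamma q^2-C\gamma^2q,$$
so $q\le C\gamma$. The value of the minimum follows from (4) and Proposition 5.1. $\square$

### C.3 Proof of Corollary 5.3

Let $s_i\le1$ be the singular values of $Q$. The linearized step splits into blocks with rates $(s_iu_t,s_iv_t)$, and these blocks satisfy (3). The remainder is $O(\|\Theta\|^2)$ on a complex neighborhood of the origin. The induction of Lemma C.1 then gives $\|\Theta_t-\widetilde\Theta_t\|\le C\theta_t^2$. Consequently
$$\mathbb E\,\ell=\ell(0)-\varepsilon\sum_is_iZ_T(s_i\pi)+O(\gamma^{3/2}),$$
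and Cauchy's estimates apply as before.

Each summand is maximized at $\pi^*$, by Proposition 5.1 with budget $s_iS$. A summand with $s_i=1$ supplies the stability bound. The argument of C.2 now applies with $\gamma^{3/2}$ in place of $\gamma^2$. $\square$

### C.4 Proof of Theorem 5.2(b)

Here $\varepsilon\ll S\ll1$, and constants may depend on $T$.

**Structure of the loss.** In the unscaled weights $V_i/\sqrt\varepsilon$, the loss is a polynomial in $\varepsilon$ and the rates. Its coefficients are fixed combinations of normalized traces of contractions, so they are bounded in $h$. Its terms of order at most one in $\varepsilon$ are $1-2\varepsilon Z_T$. We use three further facts.

1. Negating $W_1^0$, $\varepsilon$ and all rates leaves $R_t$ unchanged, and $-W_1^0$ has the same law as $W_1^0$. So only monomials of even total degree occur. In particular, terms of order at least two in $\varepsilon$ and at least three in the rates sum to $O(\varepsilon^2S^4+\varepsilon^3S^3)=o(\varepsilon S^5)$.
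2. If all $v_t=0$, then $L_T=L_0\prod_t(1-\varepsilon u_t)^2$. The same holds with $u$ and $v$ exchanged.
3. Let $\ell=\frac12\|R\|_F^2$. For $s\ne t$, the coefficient of $u_sv_t$ is $\frac4k\mathbb E[\nabla_1\ell^\top(\nabla_{12}^2\ell)\nabla_2\ell]$, evaluated at initialization. This holds whichever of the two steps comes first.

Every partial derivative of $L_T$ in the rates is $-2\varepsilon(1+o(1))$. Minimizers therefore spend the full budget. Write $(u_t,v_t)=\frac S2(1+\xi_t,1-\xi_t)$ with $\xi\in[-1,1]^T$.

**The cubic term.** Let $X_t,Y_t$ be the diagonal entries of $P_tP_t^\top$. Then
$$X_t=X_{t-1}+2u_tZ_{t-1}+u_t^2Y_{t-1},\qquad Z_t=(1+u_tv_t)Z_{t-1}+u_tY_{t-1}+v_tX_{t-1},$$
and symmetrically for $Y_t$. Thus $Z_t=tS+O(S^3)$ and, up to $O(S^4)$,
$$X_t+Y_t=2+S^2\sum_{s\le t}\big(2s-\tfrac32+\tfrac12\xi_s^2\big),\qquad X_t-Y_t=S^2\sum_{s\le t}(2s-1)\xi_s.$$
Up to an additive constant, the coefficient of $S^3/4$ in $Z_T$ is therefore
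$$\sum_t(T-2t+1)\xi_t^2-2\sum_{s<t}(2s-1)\xi_s\xi_t=T^2-\Gamma(\xi),$$
where
$$\Gamma(\xi)=\sum_{t=1}^T\Big[y_t^2+y_{t+1}^2+\sum_{s=1}^T(1-\xi_s^2)\Big],\qquad y_t=\sum_{s=t}^T\xi_s,\quad y_{T+1}=0.$$
By fact 2, the part of $L_T$ that is linear in the rates does not depend on $\xi$. Since $\varepsilon^2S^2+\varepsilon S^5=o(\varepsilon S^3)$,
$$L_T=\text{const}+\tfrac12\varepsilon S^3\big(\Gamma(\xi)+o(1)\big), \tag{5}$$
where the $o(1)$ is in the $C^1$ norm on the cube.

**Minimizers of $\Gamma$.** Take independent random signs with means $\xi_s$. The sum of an odd number of them has square at least one. Hence, for $|I|$ odd,
$$\Big(\sum_{s\in I}\xi_s\Big)^2+\sum_{s\in I}(1-\xi_s^2)\ge1.$$
This is the parity argument behind the hypermetric inequalities (Deza and Laurent, 1997).

One of $y_t,y_{t+1}$ has an odd number of terms, so each bracket in $\Gamma$ is at least one. Equality in all brackets forces every tail sum of even length to vanish. The bracket $t=T$ forces $\xi_s^2=1$ for $s<T$, and then $y_{T-1}=0$ gives $\xi_T^2=1$. Conversely, these conditions give $\Gamma=T$.

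At such a point $y_t\in\{0,\pm1\}$ and $|y_1|+2\sum_{t\ge2}|y_t|=T$. Moreover,
$$-\xi_s\,\partial_s\Gamma=2T-2\xi_s(y_1+2y_2+\dots+2y_s). \tag{6}$$
For $s<T$ this is positive, because the sum omits $y_T=\pm1$. For $s=T$ it is positive unless all nonzero $y_t$ equal $\xi_T$, which means that $\xi$ alternates.

**Conclusion.** Take any sequence of minimizers of $L_T$ that converges to some $\xi^\infty$ as $h\to\infty$. By (5), $\xi^\infty$ minimizes $\Gamma$. Whenever (6) is positive at $\xi^\infty$, moving $\xi_s$ toward $\xi_s^\infty$ strictly lowers $L_T$ nearby. So for large $h$ the minimizer agrees with $\xi^\infty$ in all such coordinates.

Suppose that $\xi^\infty$ does not alternate. Then the minimizer equals $\xi^\infty$. Since $|y_1|\le1$, it gives the two layers the same numbers of steps as one of the alternating schedules. By facts 2 and 3, and because $u_tv_t=0$, the two losses have identical terms of degree at most two in the rates. By Proposition 5.1 and fact 1, the alternating schedule is better by at least $c\varepsilon S^5-o(\varepsilon S^5)$. This is a contradiction.

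So every limit point alternates, and compactness completes the proof. $\square$

## D Proof of Theorem 5.4

**Lower bound.** By (4), $L_T\ge1-C\gamma>\delta$ while $\gamma$ is below a positive constant.

**Upper bound.** Alternate for an even number $n$ of steps, starting with layer 2. Then
$$P_n=K^n=\lambda^nww^\top+O(1),\qquad w=(\lambda,1)^\top/\sqrt{1+\lambda^2}.$$
Put $H=\varepsilon^{-1/2}(w_1Q^\top V_1^0+w_2V_2^{0\top})$. It combines two matrices with orthonormal rows, so its singular values lie in $[w_1-w_2,\sqrt2]$. With $\gamma=\varepsilon\lambda^{2n}$, Lemma C.1 gives
$$R_n=Q(I-\gamma w_1w_2HH^\top)+O(\gamma^2+\sqrt\varepsilon)$$
in operator norm. Choose $n$ so that $\gamma$ is within a factor $\lambda^4$ of a small constant. Then $n=\log h/(4\log\lambda)+O(1)$, $\|V_i\|\le1$, and $\|R_n\|\le1-c_0$ for some constant $c_0>0$.

Consider the flow $\dot V_1=RV_2^\top$, $\dot V_2=V_1^\top R$ from this point. It satisfies
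$$\dot R=-RV_2^\top V_2-V_1V_1^\top R.$$
Hence $\|R\|$ decays at relative rate at least $\sigma_{\min}(V_2)^2$. In particular, the singular values of $V_1V_2$ stay in $[c_0,2]$.

The matrix $D=V_1^\top V_1-V_2V_2^\top$ is conserved, with $\|D\|\le1$. The identity
$$(V_1V_1^\top)^2=V_1V_2(V_1V_2)^\top+V_1DV_1^\top$$
gives $\|V_1\|^2\le3$, and so $\|V_2\|\le2$. Therefore $\sigma_{\min}(V_2)\ge c_0/2$, and the flow reaches $\|R\|\le\sqrt\delta/2$ in time $O(1)$.

On operator-norm balls the vector field is bounded and Lipschitz uniformly in $h$. Euler's method with a small constant step $u=v\le S/2$ thus reaches $\|R\|\le\sqrt\delta$ in $O(1)$ steps.

**Slowly varying schedules.** Let $\mu=1+S/2$. Since $\|A_t-I\|\le S$ and $(A_t-I)^2=u_tv_tI$, we have $\|(A_t-I)^j\|\le2(S/2)^j$. The binomial theorem gives $\|A_t^m\|\le2\mu^m$.

By telescoping, a block of $m$ steps with variation $\chi$ has a product of norm at most
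$$2\mu^m+m\lambda^{m-1}\chi\le2\mu^m\exp(m\lambda^m\chi).$$
So the hypothesis on products in Lemma C.1 holds with $B=\lambda^m2^{T/m}\exp(m\lambda^m\cdot o(\log h))$. For $T=O(\log h)$, letting $m\to\infty$ slowly gives $B=h^{o(1)}$.

If $T\le(1-c)\log h/(4\log\mu)$ for a fixed $c>0$, then $\theta_T^2\le2h^{-c/2}$. The lemma gives $\|\Theta_T\|\to0$, so $L_T\to1$. $\square$

## E Proof of Theorem 5.5

### E.1 Reduction to Scalars

Let $\Omega=Q^\top W_1^0W_2^0$, an orthogonal matrix. The matrices $Q^\top V_1W_2^0$ and $W_2^{0\top}V_2$ follow (1) with target $I$, starting from $\sqrt\varepsilon\,\Omega$ and $\sqrt\varepsilon I$. They remain real polynomials in $\Omega$ and $\Omega^\top$. At an eigenvalue $\omega$ of $\Omega$, their values satisfy
$$a'=a+ur\bar b,\qquad b'=b+vr\bar a,\qquad r=1-ab,\qquad(a_0,b_0)=\sqrt\varepsilon\,(\omega,1).$$
The loss $L_T$ is an average of $|r_T|^2$ over $\omega$. All estimates below are uniform in $|\omega|=1$ and in the schedule.

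Put $z=ab$, $X=|a|^2$, $Y=|b|^2$, $g=\operatorname{Re}z-|z|^2$ and $m=uY+vX$. Then
$$X'=X+2ug+u^2|r|^2Y,\qquad Y'=Y+2vg+v^2|r|^2X,\qquad z'=z+mr+uvr^2\bar z. \tag{7}$$
We write $\nu$ for any quantity that is $O(h^{-c})$ for some $c>0$. Both $S$ and $\varepsilon$ are of this type, whereas $ST=h^{o(1)}$.

### E.2 Lower Bounds

**A priori estimates.** We claim that for $t\le T$,
$$X_t+Y_t\le\min\{1+ST,\ 3\varepsilon e^{St}\},\qquad\operatorname{dist}(z_t,[0,1])\le\varepsilon+2tS^2=\nu.$$
Assume this up to the current step. Then $|r|,|z|\le2$ and $0\le m\le1$. The point $z+mr$ lies on the segment from $z$ to $1$, and $|uvr^2\bar z|\le2S^2$. This propagates the second bound. Since $g\le\min\{1/4,(X+Y)/2\}$,
$$X'+Y'\le(1+4S^2)(X+Y)+S\min\{\tfrac12,\ X+Y\}.$$
Iterating this inequality propagates the first bound, because $S^2T=\nu$.

In particular $X_{T_0},Y_{T_0}\le3$, and the first $T_0$ values of $m$ sum to at most $3$. From $r'=r(1-m-uvr\bar z)$ we obtain
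$$-\log|r_T|\le3+\nu+\sum_{T_0<t\le T}(u_tY_{t-1}+v_tX_{t-1}). \tag{8}$$

With $\psi(x)=x(1-x)$, equation (7) becomes
$$X'-X=2u\,\psi(|z|)+S\nu,\qquad Y'-Y=2v\,\psi(|z|)+S\nu,\qquad|z|\le1+\nu.$$
Hence $|a_s|\le|a_t|+\nu$ and $|b_s|\le|b_t|+\nu$ for $s\le t$. One of $X_T,Y_T$ is at most $1+\nu$. The rest of the argument is symmetric, so suppose that it is $Y_T$. Then $Y_t\le2$ for all $t$.

**The cost of a large layer.** Let $U_t=\sum_{T_0<s\le t}u_s$. We show that
$$|a_t|\le2+\sqrt{\kappa U_t}+\nu\qquad(T_0\le t\le T). \tag{9}$$
Let $t_*$ be the first time with $|z|\ge1/2$, or $T$ if there is none, and put $\rho=|b_{t_*}|$. Each step changes $z$ by $\nu$, so $|z_{t_*}|\le1/2+\nu$. The near-monotonicity of $|a|$ and $|b|$ gives
$$|z_t|-\nu\le\rho|a_t|\le\tfrac12+\nu\quad(t\le t_*),\qquad\tfrac12-\nu\le\rho|a_t|\le|z_t|+\nu\quad(t>t_*).$$
The function $\psi$ increases up to $1/2$ and decreases afterwards. In both cases, therefore, $\psi(|z_t|)\le\psi(\rho|a_t|)+\nu$. Whenever $|a|\ge1$, it follows that
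$$|a'|\le|a|+\frac{X'-X}{2|a|}\le(1-u\rho^2)|a|+u\rho+S\nu.$$
If $|a_t|>2$, iterate this from the last time in $[T_0,t)$ at which $|a|\le2$. From that time on $|a|\ge1$, since each step changes $a$ by $\nu$. We get
$$|a_t|\le2+\frac{1-\prod_{T_0<s\le t}(1-u_s\rho^2)}{\rho}+\nu\le2+\frac{1-e^{-(1+\nu)\rho^2U_t}}{\rho}+\nu,$$
where the fractions are read as zero if $\rho=0$. The inequality $1-e^{-x}\le\sqrt{\kappa x}$ proves (9).

**Lower bound in (a).** By (9), $X_t\le\kappa U_t+O(\sqrt\tau)$. The rates after $T_0$ sum to at most $\tau$, so (8) gives
$$-\log|r_T|\le\kappa\sum_{T_0<s<t\le T}u_sv_t+O(\tau^{3/2})\le\frac{\kappa\tau^2}4+O(\tau^{3/2}). \tag{10}$$

**Part (b).** If a schedule attains the rate in (a), then some $\omega$ makes (10) an equality up to $o(\tau^2)$, possibly with the layers exchanged. Summing over $(T_0,T]$, this forces
$$\sum u_t=\tfrac\tau2+o(\tau),\qquad\sum v_t=\tfrac\tau2+o(\tau),\qquad\sum_{t\le s}u_sv_t=o(\tau^2).$$
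Let $x$ be the sum of $u_t$ over the second half of the interval. The sum of $v_t$ over the first half is then $x+o(\tau)$. The product of these two sums is $o(\tau^2)$, so both are $o(\tau)$.

**Part (c).** For constant rates, (7) shows that each step multiplies $vX-uY$ by $1-uv|r|^2\in[0,1]$. Hence $|vX-uY|\le S\varepsilon$ throughout. Since $m^2=(vX-uY)^2+4uv|z|^2$, we get $m\le S(1+\nu)$. Then (8) gives $-\log|r_T|\le\tau+O(1)$.

### E.3 A Schedule Attaining the Bound

Let $x_*$ be the maximizer in the definition of $\kappa$, and put $\rho=\sqrt{2x_*/\tau}$. A step $(S,0)$ fixes $b$ and multiplies $r$ by exactly $1-SY$. A step $(0,S)$ fixes $a$ and multiplies $r$ by exactly $1-SX$. The schedule has four phases and does not depend on $\omega$.

1. Train layer 1 for $\lceil\sqrt\tau/S\rceil$ steps. Then $z=\varepsilon(\sqrt\tau+O(1))$, so $a=(1+o(1))\sqrt{\varepsilon\tau}$ and $b=\sqrt\varepsilon$. This synchronizes the modes.

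2. Use $u=v=S/2$ for the least number $n$ of steps with $(1+S/2)^n\sqrt{\varepsilon\tau}\ge2\rho$. Here $Sn=\log(8x_*/(\varepsilon\tau^2))+\nu$, so $n\le T_0$. The linearized dynamics sends $(a,\bar b)$ to $\rho(1,1)+o(\rho)$. The proof of Lemma C.1 applies to this complex pair with $B=1$ and $\mu=1+S/2$, and bounds the error by $O(\rho^3)$. Hence both $a$ and $b$ equal $(1+o(1))\rho$.

3. Train layer 1 for $\lfloor\tau/(2S)\rfloor$ steps. Now $r=e^{-x_*}+o(1)$, so $X=|1-r|^2/Y=(\kappa/2+o(1))\tau$.

4. Train layer 2 for the remaining steps, of which there are at least $(1/2-o(1))\tau/S$. Since $SX=o(1)$, this gives $|r_T|\le\exp(-(\kappa/4-o(1))\tau^2)$.

Squaring and averaging over $\omega$ proves the upper bound in (a). $\square$
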